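\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ao}{\textsf{and/or}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cf}{\langle f\rangle}

\begin{document}
\pagestyle{headings}

\title{A Short Proof for the Catalan Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider the \ao{} trees with $n$ leaves and at most $k_n$ variables, up to renaming and negating the variables, where $k_n$ tends to infinity. Genitrini and Mailler found an asymptotic equivalent of the probability that such a tree computes a fixed class of Boolean functions, with a threshold at $n/\ln n$ variables. We give a short, self-contained proof of their theorem, and correct an index in its statement.

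The proof uses two observations. Their model is an exact mixture of models with independent leaf-labels. Moreover, one pattern with two leaves, $x\lor(y\land\square)$, can replace both the pattern languages and the study of expansions on which the earlier proof relies.
\end{abstract}

\section{Introduction}

How likely is a large random Boolean expression to be satisfiable? More generally, how likely is it to compute a given function? For a uniformly random expression built with the connectives \textsf{and} and \textsf{or}, the answer is governed by the \emph{complexity} $L(f)$ of the function $f$, the size of its smallest expression.

This \emph{Catalan model} was first studied with a fixed number $k$ of variables. Lefmann and Savick\'y~\cite{LS97} showed that the probability of $f$ converges as the size $n$ grows, and Chauvin et al.~\cite{CFGG04} approached the limit by analytic combinatorics. Kozik~\cite{kozik08} then created his \emph{pattern theory} to prove that this limit is equivalent to a constant times $k^{-L(f)-1}$ for large $k$. Broutin and Mailler~\cite{BM18} later gave a probabilistic treatment, valid for many tree shapes. It provides the order of magnitude, with $n$ again sent to infinity before $k$.

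Genitrini and Mailler~\cite{GM13} let $n$ and $k$ grow together, and identified expressions that differ only by the names and signs of their variables. They obtained an asymptotic equivalent for every fixed class of functions, and discovered that it saturates at $n/\ln n$ variables. Their proof, developed further in~\cite{GM16}, is the only one we know. It estimates ratios of truncated sums of Stirling numbers in several regimes, adapts pattern theory to the new model, describes almost all tautologies, and finally shows that a typical tree computing $f$ is a minimal tree expanded once.

Our proof is much shorter, for two reasons. First, a one-line identity shows that their model is the ordinary Catalan model with a \emph{random} number of variables. A ratio test locates this number and explains the threshold. Second, we cut the trees below the subtrees $x\lor(y\land u)$, whose value can be set at will through $x$ and $y$. What remains has bounded moments and, outside a negligible event, decides whether the tree computes $f$. Dominated convergence concludes, and the trees computing $f$ never have to be classified.

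Several ingredients come from earlier work. The mixture is a truncated and weighted variant of Stam's urn model for set partitions~\cite{Stam83}, which rests on Dobi\'nski's formula. Counting repetitions in a pattern, finding a level free of them by the pigeonhole principle, and simplifying freely assignable subtrees are ideas of Kozik~\cite{kozik08}, also used in~\cite[Appendix~D]{GM13}. Taking a limit of the shape near the root is the point of view of~\cite{BM18}. No result of these papers is assumed here. We only quote Stirling's formula, Lagrange inversion and Pringsheim's theorem.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} gives the statements. Section~\ref{sec:technical} presents the mixture and the cuts, and Section~\ref{sec:proba} derives the theorems from them. Two computations are carried out in the appendix.

\section{Distributions on classes of Boolean functions}\label{sec:model}

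\subsection{Basic definitions}

A {\bf literal} is a variable $x_i$ ($i\geq1$) or its negation $\bar x_i$. An \ao{} {\bf tree} is a finite binary plane tree carrying $\land$ or $\lor$ at each internal node and a literal at each leaf. Its {\bf size} is the number of leaves. Its number of {\bf repetitions} is the number of leaves minus the number of distinct variables. Erasing the literals gives its {\bf tree-structure}, whose leaves are written $\bullet$. There are $I_n=\frac{2^{n-1}}{n}\binom{2n-2}{n-1}$ tree-structures of size $n$, and $I(z)=\sum_n I_nz^n$ satisfies $I=z+2I^2$.

All our Boolean functions depend on finitely many variables. The {\bf complexity} $L(f)$ is the least size of a tree computing $f$, with the convention $L(\true)=L(\false)=0$. A variable is {\bf essential} for $f$ if changing it alone can change the value of $f$. We write $E(f)$ for the number of essential variables, and $R(f)=L(f)-E(f)$ for the {\bf multiplicity}.

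\subsection{Equivalence classes}

\begin{definition}
Two trees, or two functions, are {\bf equivalent} if one becomes the other when the variables are renamed bijectively and some of them are exchanged with their negations. The class of $f$ is denoted by $\cf$.
\end{definition}

The numbers $L$, $E$ and $R$ are constant on a class of functions. Let $(k)_p=k(k-1)\cdots(k-p+1)$. A member of a class of trees is specified by the literal at the first occurrence of each variable. Hence
\begin{equation}\label{eq:orbit}
\text{a class of trees with $p$ variables has $2^p(k)_p$ members over $x_1,\dots,x_k$.}
\end{equation}

\subsection{Two probability distributions}

Let $(k_n)_{n\geq1}$ be a sequence of positive integers.

\begin{definition}
Let $T_n$ be the number of classes of trees of size $n$ with at most $k_n$ variables, and $T_n\cf$ the number of those whose trees compute functions of $\cf$. We set $\IP_n\cf=T_n\cf/T_n$.
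\end{definition}

\begin{definition}
We denote by $\IP_{n,k}\cf$ the proportion, among the $I_n(2k)^n$ trees of size $n$ over $x_1,\dots,x_k$, of those computing a function of $\cf$.
\end{definition}

The first distribution is the \emph{quotient model} of~\cite{GM13}. The second is the ordinary Catalan model, where the tree-structure and the $n$ literals are uniform and independent.

\section{Results}\label{sec:results}

For $n\geq2$, put $M_n=\lfloor n/\ln n\rfloor$ and $\kappa_n=\min(k_n,M_n)$. The main theorem of~\cite{GM13} takes the following form.

\begin{theorem}\label{thm:main}
For every fixed class $\cf$ there is a constant $\lambda_{\cf}>0$ such that, for every sequence $(k_n)$ tending to infinity,
\[\IP_n\cf\sim\lambda_{\cf}\cdot\kappa_n^{-(R(f)+1)}\qquad(n\to\infty).\]
In particular:
\begin{enumerate}
\item[(i)] if $k_n\leq M_n$ for all large $n$, then $\IP_n\cf\sim\lambda_{\cf}\,(1/k_n)^{R(f)+1}$;
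\item[(ii)] if $k_n\geq M_n$ for all large $n$, then $\IP_n\cf\sim\lambda_{\cf}\,(\ln n/n)^{R(f)+1}$.
\end{enumerate}
\end{theorem}

The sequence $(k_n)$ need not be monotone, and it may cross the threshold infinitely often. Taking $f=\false$ answers the satisfiability question.

\begin{corollary}
If $k_n\to\infty$, a random expression of the quotient model is satisfiable with probability $1-\Theta(1/\kappa_n)$, which tends to $1$.
\end{corollary}

\begin{remark}
In~\cite{GM13,GM16}, assertion (i) is printed with $k_{n+1}$ in place of $k_n$. The two forms agree when $k_{n+1}\sim k_n$. Otherwise Theorem~\ref{thm:main} shows that the printed form fails, as it does for $k_n=2^{\lfloor\log_4n\rfloor}$. Note that the definition of $\IP_n$ does not involve $k_{n+1}$.
\end{remark}

We shall first prove the corresponding statement for the ordinary model, with the same constant.

\begin{theorem}\label{thm:uniform}
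For every fixed class $\cf$, the quantity $k^{R(f)+1}\,\IP_{n,k}\cf$ is bounded over $n>L(f)$ and $k\geq1$. It tends to a constant $\lambda_{\cf}>0$ when $n$ and $k$ both tend to infinity, at arbitrary speeds.
\end{theorem}

Over $x_1,\dots,x_k$, the functions of $\cf$ are equally likely, and their number is a constant times $\binom{k}{E(f)}$. The probability of $f$ itself is therefore equivalent to a constant times $k^{-L(f)-1}$. Thus we also recover the joint-limit version of Kozik's theorem~\cite[Theorem~1]{GM16}.

\section{Technical key points}\label{sec:technical}

\subsection{A random number of variables, and the threshold}

Given $n$, define for $1\leq k\leq k_n$ the weight
\[w_k=\frac1{2^k\,k!}\sum_{i=0}^{k_n-k}\frac{(-1/2)^i}{i!}.\]
The alternating sum lies in $[\frac12,1]$, so the weights are positive. Let $K_n$ be a random element of $\{1,\dots,k_n\}$ with $\Pr(K_n=k)$ proportional to $w_kk^n$.

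\begin{lemma}\label{lem:mixture}
For every $n$ and every class $\cf$, we have $\IP_n\cf=\IE\big[\IP_{n,K_n}\cf\big]$.
\end{lemma}

\begin{proof}
For each $k\leq k_n$, list the trees of size $n$ over $x_1,\dots,x_k$, and give each entry the weight $w_k$. By~\eqref{eq:orbit}, writing $h=k-p$, a class with $p\leq k_n$ variables receives the total weight
\[\sum_{k=p}^{k_n}w_k\,2^p(k)_p
=\sum_{h+i\leq k_n-p}\frac{(1/2)^h}{h!}\,\frac{(-1/2)^i}{i!}
=\sum_{\ell=0}^{k_n-p}\frac{(1/2-1/2)^\ell}{\ell!}=1.\]
No other class appears. So $T_n=\sum_kw_kI_n(2k)^n$ and $T_n\cf=\sum_kw_kI_n(2k)^n\,\IP_{n,k}\cf$, and we divide.\qed
\end{proof}

Up to a factor $2$, the law of $K_n$ is proportional to $k^n/(2^kk!)$. This sequence rises geometrically up to $M_n$ and falls geometrically shortly afterwards, so \emph{allowing more than $M_n$ variables hardly moves $K_n$}. Appendix~\ref{app} makes this precise by proving the next lemma.

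\begin{lemma}\label{lem:concentration}
If $k_n\to\infty$, then $K_n/\kappa_n\to1$ in probability, and $\Pr(K_n\leq\kappa_n/2)\leq4\cdot2^{-\kappa_n/2}$ for all large $n$.
\end{lemma}

\subsection{Cutting a tree at its switches}

A {\bf pattern} is a tree in which some subtrees have been replaced by {\bf placeholders}~$\square$. Placeholders do not count as leaves. Repetitions, structure and equivalence are defined as for trees. A {\bf completion} of a pattern is obtained by putting an arbitrary tree in each placeholder. A pattern {\bf forces} a function $g$ if all its completions compute $g$.

\begin{definition}
A {\bf switch} is a subtree of the form $\alpha\lor(\beta\land u)$, in this order, where $\alpha$ and $\beta$ are leaves and $u$ is any tree. We call $\alpha,\beta$ its {\bf keys} and $u$ its {\bf body}. The {\bf level} of a leaf is one plus the number of bodies containing it.
\end{definition}

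When $\beta$ is false, the switch takes the value of $\alpha$, whatever its body.

\begin{definition}
The {\bf $j$-cut} $t_j$ of a tree $t$ is defined by $t_0=\square$ and, for $j\geq1$,
\[t_j=\begin{cases}
t&\text{if $t$ is a leaf,}\\
\alpha\lor(\beta\land u_{j-1})&\text{if $t$ is a switch $\alpha\lor(\beta\land u)$,}\\
u_j\diamond v_j&\text{if $t=u\diamond v$ is not a switch, with $\diamond\in\{\land,\lor\}$.}
\end{cases}\]
\end{definition}

By induction, $t_j$ keeps exactly the leaves of level at most $j$, and for $j\geq1$ each of its placeholders stands for the body of a switch whose keys have level $j$. For instance, if $t=(x_1\lor(x_2\land(x_3\lor\bar x_1)))\land x_2$, then $t_1=(x_1\lor(x_2\land\square))\land x_2$ and $t_2=t$.

Cutting ignores the literals, so it applies to tree-structures. Let $\cS_j$ be the set of their $j$-cuts. For $s\in\cS_j$, let $a=a(s)$ be its number of leaves and $b=b(s)$ its number of placeholders. The following lemma, also proved in Appendix~\ref{app}, says that \emph{the cut of a large random tree converges in law and stays small}.

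\begin{lemma}\label{lem:shape}
Fix $m\geq1$. For $s\in\cS_m$, let $\mu_n(s)$ be the proportion of tree-structures of size $n$ whose $m$-cut is $s$. Then
\begin{enumerate}
\item[(i)] $\mu_n(s)$ tends to $\mu(s)=b\,8^{-a}4^{1-b}$ as $n\to\infty$;
\item[(ii)] $\sum_{s\in\cS_m}a(s)^p\,\sup_n\mu_n(s)<\infty$ for every $p\geq0$.
\end{enumerate}
\end{lemma}

\section{Behaviour of the two distributions}\label{sec:proba}

We now fix a class $\cf$, with parameters $L$, $E$ and $R$, and we set
\[r=R+1,\qquad m=L+2.\]

\subsection{Trees with few repetitions}

\begin{lemma}\label{lem:repetitions}
A tree of size greater than $L$ that computes some $g\in\cf$ has at least $r$ repetitions.
\end{lemma}

\begin{proof}
A tree without repetition takes both values, since its literals can be made all false or all true. This settles the case where $g$ is constant.

Let $g$ be non-constant, and suppose that the tree has at most $R$ repetitions. Call a leaf essential if its variable is essential for $g$. Give any constant values to the other variables and simplify. The result is a tree computing $g$, made of essential leaves only. So there are at least $L$ essential leaves, and they already account for at least $L-E=R$ repetitions. It follows that there are exactly $L$ of them, and that no inessential variable is repeated.

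Since the size exceeds $L$, some leaf is inessential. Take a maximal subtree $u$ with no essential leaf. It is not the whole tree, and its sibling contains an essential leaf. As $u$ has no repetition, we can choose the constants so that $u$ is false if its parent is $\land$, and true if its parent is $\lor$. The simplification then deletes the sibling. We get a tree of size less than $L$ computing $g$, a contradiction.\qed
\end{proof}

The key lemma transfers this to the cut.

\begin{lemma}\label{lem:key}
Let $t$ be a tree of size greater than $L$ that computes $g\in\cf$. If $t_m$ has at most $r$ repetitions, then $t_m$ forces $g$ and has exactly $r$ repetitions.
\end{lemma}

\begin{proof}
List the leaves of $t_m$ by increasing level. Call a leaf \emph{fresh} if its variable is inessential for $g$ and does not occur earlier in the list. At most $r+E=m-1$ leaves are not fresh. So, for some $j\in\{1,\dots,m\}$, all the leaves of level $j$ (if any) are fresh. Each placeholder of $t_j$ thus lies in a switch $\alpha\lor(\beta\land\square)$ whose keys carry inessential variables occurring only once in $t_j$.

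Let $t'$ be a completion of $t_m$, and let $x$ be an assignment of the variables. Both $t$ and $t'$ are completions of $t_j$. Change $x$ into $x'$ by acting only on the variables of the above keys: in each of these switches, make $\beta$ false, and give $\alpha$ the value that the switch takes in $t'$ under $x$. Then each of these switches has the same value in $t$ under $x'$ as in $t'$ under $x$, and so does every other leaf of $t_j$. Since only inessential variables were changed,
\[t'(x)=t(x')=g(x')=g(x).\]
Hence $t_m$ forces $g$.

Finally, relabel the leaves of $t$ outside $t_m$ with distinct new variables. This tree still computes $g$, has size greater than $L$, and has as many repetitions as $t_m$. By Lemma~\ref{lem:repetitions}, there are at least $r$.\qed
\end{proof}

\subsection{Probability of a class of functions}

\begin{proof}[of Theorem~\ref{thm:uniform}]
Call a pattern \emph{good} if it has exactly $r$ repetitions and forces a function of $\cf$. This property is invariant under equivalence. For $s\in\cS_m$, let $N(s)$ be the finite number of classes of good patterns with structure $s$.

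Let $t$ be a uniform tree of size $n>L$ over $x_1,\dots,x_k$, and condition on $t_m$ having structure $s$. The $a$ literals of $t_m$ are independent and uniform. By the count~\eqref{eq:orbit}, $t_m$ is good with probability
\[\gamma_k(s)=N(s)\,\frac{2^{a-r}(k)_{a-r}}{(2k)^a},\qquad\text{so that}\qquad\lim_{k\to\infty}k^r\gamma_k(s)=2^{-r}N(s)\]
(read $\gamma_k(s)=0$ if $N(s)=0$). Given the leaves to its left, a leaf of $t_m$ repeats one of their variables with probability at most $a/k$. By a union bound, $t_m$ has at least $i$ repetitions with probability at most $\binom ai(a/k)^i\leq(a^2/k)^i$.

Let $q_{n,k}(s)$ be the conditional probability that $t$ computes a function of $\cf$. This event occurs if $t_m$ is good. Conversely, by Lemma~\ref{lem:key}, it requires that $t_m$ be good or have at least $r+1$ repetitions. In both cases there are at least $r$ repetitions. Therefore
\[0\leq q_{n,k}(s)-\gamma_k(s)\leq(a^2/k)^{r+1}\qquad\text{and}\qquad k^rq_{n,k}(s)\leq a^{2r}.\]
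Now write
\[k^r\,\IP_{n,k}\cf=\sum_{s\in\cS_m}\mu_n(s)\,k^rq_{n,k}(s),\]
where the terms with $\mu_n(s)=0$ vanish. By Lemma~\ref{lem:shape}, this sum is bounded and dominated convergence applies. As $n,k\to\infty$, it tends to
\begin{equation}\label{eq:lambda}
\lambda_{\cf}=2^{-r}\sum_{s\in\cS_m}N(s)\,\mu(s)<\infty.
\end{equation}

For positivity, we need one good $m$-cut with a placeholder. Let $u$ consist of $m$ nested switches, and let $v=(y\lor\bar y)\lor u$, where $y$ and the leaves of $u$ carry distinct new variables. Take $t=v$ if $f=\true$, and $t=(y\land\bar y)\land u$ if $f=\false$. Otherwise take $t=\tau\land v$, where $\tau$ is a tree of size $L$ computing $f$. In each case $t$ computes $f$, has size greater than $L$ and has at most $r$ repetitions. Its $m$-cut has a placeholder, and it is good by Lemma~\ref{lem:key}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
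By Lemma~\ref{lem:mixture},
\[\kappa_n^r\,\IP_n\cf=\IE\Big[(\kappa_n/K_n)^r\cdot K_n^r\,\IP_{n,K_n}\cf\Big].\]
By Lemma~\ref{lem:concentration}, the event $K_n\leq\kappa_n/2$ contributes at most $4\kappa_n^r2^{-\kappa_n/2}$, which tends to $0$. Outside this event the integrand is uniformly bounded, by Theorem~\ref{thm:uniform}. Since $K_n/\kappa_n\to1$ and $K_n\to\infty$ in probability, the same theorem shows that the integrand tends to $\lambda_{\cf}$ in probability. So the expectation tends to $\lambda_{\cf}$.\qed
\end{proof}

\section{Conclusion}

When $k_n\to\infty$, a fixed class of functions has asymptotically the same probability in the quotient model as in the ordinary Catalan model with $\min(k_n,M_n)$ variables. This supplies the intuition for the threshold that was left open in~\cite[Section~3]{GM16}. Lemmas~\ref{lem:mixture} and~\ref{lem:concentration} concern only the leaf-labels, so they could serve for other tree shapes and connectives.

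The constant $\lambda_{\cf}$ is obtained as the series~\eqref{eq:lambda}. Besides their main theorem, Genitrini and Mailler evaluate it for constants and projections, and describe the typical trees computing $f$ as expansions of minimal trees. We neither use nor reprove these complements.

\appendix

\section{Proofs of the two technical lemmas}\label{app}

\begin{proof}[of Lemma~\ref{lem:concentration}]
Let $c_k=k^n/(2^kk!)$. Since $c_k/2\leq w_kk^n\leq c_k$, we have $\Pr(K_n=k)\leq2c_k/c_\ell$ for all $k,\ell\in\{1,\dots,k_n\}$. Moreover,
\[\frac{e^{n/(k+1)}}{2(k+1)}\leq\frac{c_{k+1}}{c_k}=\frac{(1+1/k)^n}{2(k+1)}\leq\frac{e^{n/k}}{2k}.\]
Fix $\varepsilon>0$, put $J=\lceil(1+\varepsilon)n/\ln n\rceil$, and let $n$ be large. For $k<M_n$, the ratio is at least $(\ln n)/2\geq2$. For $k\geq J$, it is at most $n^{1/(1+\varepsilon)}(\ln n)/(2n)\leq1/2$. Summing geometric series, with $\ell=\kappa_n$ and then $\ell=J$, gives for every $d\geq0$
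\[\Pr(K_n\leq\kappa_n-d)\leq4\cdot2^{-d},\qquad\Pr(K_n\geq J+d)\leq4\cdot2^{-d}\]
(the second event is empty if $J>k_n$). The choice $d=\kappa_n/2$ gives the stated bound. The choice $d=\varepsilon\kappa_n$ shows that, with probability tending to $1$,
\[(1-\varepsilon)\kappa_n\leq K_n\leq\min\big(k_n,(1+3\varepsilon)M_n\big)\leq(1+3\varepsilon)\kappa_n.\]
Hence $K_n/\kappa_n\to1$ in probability.\qed
\end{proof}

For the last proof we recall two classical facts~\cite[Theorems~A.2 and~IV.6]{FS09}. By Lagrange inversion, if $y=z\phi(y)$ with $\phi(0)\neq0$, then $[z^q]y^b=\frac bq[u^{q-b}]\phi(u)^q$. By Pringsheim's theorem, a power series with non-negative coefficients and radius of convergence $\rho\in(0,\infty)$ is singular at $\rho$.

\begin{proof}[of Lemma~\ref{lem:shape}]
{\it (i)} Every placeholder of $s$ is the right child of an $\land$-node. To decide whether a node is the root of a switch, one inspects no descendant of this kind. So every way of filling the placeholders gives a tree-structure whose $m$-cut is $s$, and
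\[\mu_n(s)=\frac{[z^q]I(z)^b}{I_n},\qquad\text{where }q=n-a.\]
This is zero if $q<b$. For $q\geq b\geq1$, Lagrange inversion applied to $I=z/(1-2I)$ gives
\[[z^q]I(z)^b=\frac bq\binom{2q-b-1}{q-1}2^{q-b}=b\,2^{1-b}\,I_q\prod_{i=1}^{b-1}\frac{q-i}{2q-1-i}.\]
Each factor of the product is at most $1/2$ and tends to $1/2$. By Stirling's formula, $I_n$ is equivalent to a constant times $8^nn^{-3/2}$, so $I_q/I_n\to8^{-a}$. This proves (i) for $b\geq1$. If $b=0$, then $\mu_n(s)$ is $1/I_a$ for $n=a$ and zero otherwise, so (i) holds too.

{\it (ii)} We have $b\leq a/2$, because each placeholder has its own two keys, and $n/q\leq a+1$ for $q\geq1$. The same formulas thus give, with an absolute constant $C$,
\[\sup_n\mu_n(s)\leq C\,a^{5/2}\,8^{-a}4^{-b}.\]
So it suffices to prove, by induction on $j$, that the power series
\[S_j(z)=\sum_{s\in\cS_j}z^{a(s)}4^{-b(s)}\]
has radius of convergence greater than $1/8$ and satisfies $S_j(1/8)=1/4$. This is clear for $S_0=1/4$.

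Let $j\geq1$. The set $\cS_j$ is the disjoint union of three families: the leaf $\bullet$; the cuts $\bullet\lor(\bullet\land s)$ with $s\in\cS_{j-1}$; and the cuts $s'\diamond s''$ with $s',s''\in\cS_j$, other than the $\bullet\lor(\bullet\land s)$ with $s\in\cS_j$. Hence $S_j=z+z^2S_{j-1}+(2S_j^2-z^2S_j)$. Since $S_j(0)=0$,
\[S_j=\frac{1+z^2-\sqrt\Delta}{4},\qquad\text{where }\Delta=1-8z+z^4+2z^2(1-4S_{j-1}).\]
By the induction hypothesis, $S_{j-1}\leq1/4$ on $[0,1/8]$, so $\Delta$ is analytic and positive there. Thus $S_j$ is analytic at every point of this segment, and its radius exceeds $1/8$ by Pringsheim's theorem. At $z=1/8$ we have $\Delta=z^4$, whence $S_j(1/8)=1/4$.\qed
\end{proof}

\end{document}
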